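# Statistical limits for dynamic covariate effects on arbitrary comparison graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the coefficient of dynamic covariates in the Plackett–Luce model can be estimated when nothing is assumed about the connectivity of the comparison graph. There are $n$ objects with unknown utilities and $N$ comparisons. The parameters, covariates and comparison sizes are bounded, and the number of covariates is fixed. Under the incoherence and nondegeneracy conditions of Dong, Han, Jiang and Xu, we show that the rate $\sqrt{n/N}/\log n$ is attainable on every hypergraph, including those of bounded degree. For all $n\le N\le c\,n^{5/3}/(\log n)^{2/3}$, we construct home-field advantage designs that satisfy the same conditions and on which no estimator has a better rate. When comparisons are pairwise and no pair meets twice, the worst-case rate under these conditions is $N^{-1/2}$ if and only if $N\gtrsim n^{5/3}$. The estimators are built from hypothesis tests and are not claimed to be computationally efficient.

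## 1 Introduction

The outcome of a comparison depends on the participants and on the circumstances in which they meet. The PlusDC model of Dong et al. (2024) accounts for both. On a set $e=\{j_1,\dots,j_m\}$ of objects, it assigns the ranking probabilities
$$
\mathbb P_\theta\{j_1\succ\cdots\succ j_m\mid e\}=\prod_{k=1}^m\frac{\exp(u_{j_k}+X_{e,j_k}^\top v)}{\sum_{i=k}^m\exp(u_{j_i}+X_{e,j_i}^\top v)},\qquad \theta=(u,v).\tag{1.1}
$$
Here $u$ is the utility vector, the covariates $X_{e,j}\in\mathbb R^d$ may change between comparisons, and $v\in\mathbb R^d$ is their coefficient.

Dong et al. prove that the maximum likelihood estimator (MLE) is consistent under boundedness, incoherence and nondegeneracy conditions, an existence condition, and a strong connectivity condition. The last forces every object to take part in many more than $\log n$ comparisons. Some such requirement is unavoidable for estimating every utility. The coefficient $v$, however, is shared by all comparisons, so one may hope to estimate it with much less.

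We determine what remains possible for $v$ when the existence and connectivity conditions are removed. Consistency survives, but the rate $N^{-1/2}$ suggested by the Fisher information can be out of reach even when the average degree is nearly $n^{2/3}$.

### 1.1 Related work

Let $h$ be the modified Cheeger constant of the comparison graph and $D$ the diameter of its weakly admissible sequences. Dong et al. (2024, Theorem 2) bound the error in $v$ by $D\sqrt{\log n/h}$ when $D^4\log n=o(h)$. The strongest subsequent bound of this type that we know is due to Liu et al. (2026). For fixed $d$, they obtain $\sqrt{\log n/N}+nD/N$ when $D^2\log n=o(h)$. Since $h\lesssim N/n$, both results need $N/(n\log n)\to\infty$. Yan (2025) derives a biased normal limit for the MLE of $v$ on complete graphs and proves consistency on Erdős–Rényi graphs near the connectivity threshold. Han et al. (2026) and Yang and Ma (2026) study utilities on general graphs without covariates.

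Estimating $v$ is an incidental parameter problem (Neyman and Scott, 1948). In logit models, the classical remedy is to compare outcomes whose likelihood ratio does not involve the individual effects (Andersen, 1970; Graham, 2017). Bonhomme and Dano (2023) and Dano et al. (2025) develop such identities for general networks. For pairwise comparisons they correspond to cycles, as does the curl condition of Dong et al. We use open paths as well as cycles, and quantify the information they carry on an arbitrary design.

### 1.2 Contribution

Assume bounded parameters, covariates and comparison sizes, fixed $d$, and no repeated comparison sets. Let $J$ be the Gram matrix of the covariate differences after the utilities are projected out. Incoherence and nondegeneracy together amount to $\lambda_{\min}(J)\gtrsim N$.

- **(i)** On every hypergraph, $v$ can be estimated with error $O\big(\sqrt{n/\lambda_{\min}(J)}/\log n\big)$ (Theorem 1). Thus $\lambda_{\min}(J)\gg n/\log^2n$ suffices for consistency, and this threshold cannot be lowered (Corollary 2).
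- **(ii)** There are pairwise designs with $J\asymp N$ on which every estimator has worst-case error of order at least $\sqrt{n/N}/\log n$. They exist for all $n\le N\le c\,n^{5/3}/(\log n)^{2/3}$ (Theorem 3).
- **(iii)** Among pairwise designs with $\lambda_{\min}(J)\gtrsim N$, the worst-case rate is $N^{-1/2}$ exactly when $N\gtrsim n^{5/3}$ (Theorem 2 and Corollary 1). The worst-case error therefore falls from $n^{-1/3+o(1)}$ to order $n^{-5/6}$ while $N$ grows by a factor of order $(\log n)^{2/3}$.

Several of our tools come from elsewhere. Building estimators from tests is due to Le Cam (1973) and Birgé (1983). Exponential moments of path intersections were used by Benjamini et al. (1998), and in statistics by Arias-Castro et al. (2008) and Abbe et al. (2018). Turning flows into random paths is standard (Lyons and Peres, 2016). We also use extreme-point rounding in the spirit of Beck and Fiala (1981), and random clustering as in Baswana and Sen (2007). The lower bound compares two mixtures, a method that produces similar logarithmic factors in functional estimation (Cai and Low, 2011; Wu and Yang, 2016). What we add are the path and cycle measures of Appendix B and the priors and designs of Appendix C.

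### 1.3 Organization

Section 2 gives the setting. Section 3 reduces estimation to a problem about paths in the comparison graph. Sections 4 and 5 state the upper and lower bounds, and Section 6 discusses their limits. The proofs are in the supplementary appendices.

### 1.4 Notation

We write $\mathbb I$ for an indicator and $\deg(x)$ for the number of comparisons containing $x$. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide constants independent of $n$, $N$ and the design. A *circulation* on a directed multigraph is a nonnegative function $f$ on its arcs whose inflow equals its outflow at every vertex $x$. We denote this common value by $f(x)$.

## 2 Methodology

### 2.1 Model and assumptions

A *design* consists of a simple hypergraph $\mathcal H=(\mathcal V,\mathcal E)$ and deterministic covariates $X_{e,j}$. From now on $n$ and $N$ are upper bounds: $|\mathcal V|\le n$ and $|\mathcal E|\le N$. Rankings on different comparisons are independent and follow (1.1).

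**Assumption 1 (Boundedness).** For known constants $M\ge2$ and $R\ge1$, we have $2\le|e|\le M$ and $\|X_{e,j}\|_1\le R$ for all $e$ and $j$. The true parameter belongs to $\Theta=\{\theta:\|\theta\|_\infty\le R,\ \mathbf 1^\top u=0\}$.

Following Dong et al., replace each comparison $e$ by a star with $|e|-1$ edges, centered at its smallest member. Call the resulting multigraph $\mathcal H_{\rm br}$ and let $Q$ be its incidence matrix. The matrix $K$ has the row $(X_{e,y}-X_{e,x})^\top$ for each edge $x\to y$ arising from $e$. Let $\Pi$ be the orthogonal projection onto $\mathrm{range}(Q^\top)$ and put $J=K^\top(I-\Pi)K$. Then
$$
\|w\|_J:=(w^\top Jw)^{1/2}=\max\{f^\top Kw:\ Qf=0,\ \|f\|_2\le1\}.\tag{2.1}
$$
For pairwise comparisons, $J$ equals the profiled Fisher information for $v$ up to factors depending on $R$.

**Assumption 2 (Linear information).** For a constant $\varepsilon>0$, we have $J\succeq\varepsilon NI$.

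Under Assumption 1, and with $N=|\mathcal E|$, this is equivalent up to constants to the incoherence and nondegeneracy conditions of Dong et al. (their Assumptions 4 and 5). Indeed, $\|w\|_J$ is $\|Kw\|_2$ times the sine of the angle between $Kw$ and $\mathrm{range}(Q^\top)$, and $\|Kw\|_2^2\le4R^2MN\|w\|_2^2$.

A *home-field design* has $M=2$ and $d=1$. In each game the host has covariate $1$ and the visitor has covariate $0$.

### 2.2 Routes in the comparison graph

**Definition 1 (Routes).** A *route* is a sequence $\gamma=(x_0,e_1,x_1,\dots,e_k,x_k)$, $k\ge1$, in which the comparisons $e_i$ are distinct and $x_{i-1},x_i$ are distinct members of $e_i$. It is *closed* if $x_0=x_k$ and *open* otherwise. Put
$$
X(\gamma)=\sum_{i=1}^k(X_{e_i,x_i}-X_{e_i,x_{i-1}}),\qquad s_\gamma(\theta)=u_{x_k}-u_{x_0}+X(\gamma)^\top v.
$$
We write $|\gamma\cap\gamma'|$ for the number of comparisons shared by two routes.

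Let $\kappa=Me^{4R^2}$. Under Assumption 1, each participant wins a given comparison with probability at least $1/\kappa$.

**Definition 2 (Route measures).** A *route measure* $\nu$ assigns nonnegative weights to the finitely many routes. Its *open mass* $\mathsf O(\nu)$ is the total weight of the open routes. Its *overlap* is
$$
\mathsf W(\nu)=\iint\big(\kappa^{|\gamma\cap\gamma'|}-1\big)\,d\nu(\gamma)\,d\nu(\gamma').
$$

**Example 1 (A ring of teams).** Arrange $n$ teams in a ring and let each host its predecessor. Then $J=N=n$. With probability tending to one, some team loses both its games and the MLE does not exist. Along $\ell$ consecutive games, the ratio of the probabilities of $\ell$ home wins and of $\ell$ away wins is $\exp(\ell v+u_{x_\ell}-u_{x_0})$. This ratio determines $v$ to within $2R/\ell$. Such runs are plentiful when $\ell$ is a small multiple of $\log n$, which suggests the rate $1/\log n$. Theorem 1 confirms that this rate is attainable.

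## 3 Parameter estimation

For $\xi>0$, define a seminorm on $\mathbb R^d$ by
$$
\|w\|_{(\xi)}=\max\Big\{\int|X(\gamma)^\top w|\,d\nu:\ \mathsf O(\nu)\le1,\ \mathsf W(\nu)\le\xi^2\Big\}.\tag{3.1}
$$
The maximum is attained because the constraints force every weight to be at most $\xi$. The first constraint limits the influence of the unknown utilities, and the second limits the sampling noise.

**Proposition 1 (Estimation from routes).** Under Assumption 1, for every design and every $\xi>0$ there is an estimator $\widetilde v$, using only the winner of each comparison, such that
$$
\sup_{\theta\in\Theta}\mathbb P_\theta\{\|\widetilde v-v\|_{(\xi)}>64R^2\}\le C_d\,\xi,\qquad C_d=320(1+160d)^d.
$$

To obtain rates, it therefore suffices to construct good route measures.

## 4 Consistency without connectivity

**Theorem 1 (Arbitrary hypergraphs).** Under Assumption 1, there are constants $C=C(M,R)$ and $n_0=n_0(M,R,d)$ such that, for $n\ge n_0$, every design admits an estimator with
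$$
\sup_{\theta\in\Theta}\mathbb P_\theta\Big\{\|\widetilde v-v\|_J>\frac{C\sqrt n}{\log n}\Big\}\le n^{-1/4}.
$$
If Assumption 2 also holds, then $\|\widetilde v-v\|_2\le C\varepsilon^{-1/2}\sqrt{n/N}/\log n$ with probability at least $1-n^{-1/4}$.

**Remark 1.** The bound of Dong et al. for the MLE is always at least of order $\sqrt{n\log n/N}$. Theorem 1 improves it by a factor of order at least $(\log n)^{3/2}$, with a different estimator and a bound in probability. On well-connected graphs the bound of Liu et al. can be smaller than ours. Theorem 3 shows that this gain requires some assumption on the graph.

For pairwise comparisons, a second mechanism takes over when $N$ is large. For $a>0$, put
$$
\omega=\sqrt{\frac{n^5}{N^3}},\qquad \psi_a(n,N)=\frac1{\sqrt N}\min\Big\{\frac{\sqrt n}{\log n},\ e^{a\omega}\Big\}.
$$

**Theorem 2 (Pairwise comparisons).** Let Assumptions 1 and 2 hold with $M=2$ and $n\le N\le n^2$. There is a constant $C=C(R,d,\varepsilon)$ such that, for $\beta\in(0,1)$ and $n\ge n_0(R,d,\varepsilon,\beta)$, every such design admits an estimator with
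$$
\sup_{\theta\in\Theta}\mathbb P_\theta\{\|\widetilde v-v\|_2>C\beta^{-1}\psi_C(n,N)\}\le\beta.
$$

## 5 Lower bounds

**Theorem 3 (Hard designs).** For each integer $t\ge1$ there are positive constants $c,\varepsilon_0,n_0$, depending only on $t$, with the following property. Whenever $n\ge n_0$ and $n\le N\le n^2$, there is a connected home-field design with minimum degree at least $t$ and $J\ge\varepsilon_0N$ on which every estimator satisfies
$$
\sup_{\theta\in\Theta}\mathbb P_\theta\{|\widehat v-v|\ge c\,\psi_c(n,N)\}\ge\frac13.
$$

**Remark 2.** For $N<n^{5/3}$, the design has a dense backbone of length $L$, along which a change in $v$ can be absorbed exactly by the utilities. Thin chains of length $\ell$ join its two ends. They make $J\asymp N$ when $L\asymp\ell\sqrt{N/n}$. Suitable random utilities make the evidence in each chain exponentially small in $\ell$. A simple backbone with order $N$ games needs order $\sqrt{NL}$ objects. This limits $\ell$ to order $\omega$ and explains the exponent $5/3$.

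To combine the bounds, define the *minimax error* of a design as the infimum of the radii $\rho$ for which some estimator has $\sup_\Theta\mathbb P_\theta\{\|\widehat v-v\|_2>\rho\}\le1/4$. Let $\mathfrak r(n,N)$ be its supremum over pairwise designs satisfying Assumptions 1 and 2.

**Corollary 1 (Worst-case rate).** Fix $R$, $d$ and a sufficiently small $\varepsilon>0$. There are constants $c,C>0$ such that, for large $n$ and $n\le N\le n^2$,
$$
c\,\psi_c(n,N)\le\mathfrak r(n,N)\le C\,\psi_C(n,N).
$$
In particular, $\mathfrak r\asymp\sqrt{n/N}/\log n$ when $N\le c'n^{5/3}/(\log n)^{2/3}$ for a small constant $c'>0$. Moreover, $\mathfrak r\asymp N^{-1/2}$ if and only if $N\gtrsim n^{5/3}$.

The same bounds show how far Assumption 2 can be weakened.

**Corollary 2 (Information needed for consistency).** Under Assumption 1, if $\lambda_{\min}(J)\log^2n/n\to\infty$, then $v$ can be estimated consistently, uniformly over $\Theta$. For every constant $A>0$, there is a sequence of connected pairwise designs with $d=1$ and $J\ge An/\log^2n$, satisfying Assumption 1, on which this is impossible.

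## 6 Discussion

Connectivity is not needed for consistent estimation of dynamic covariate effects, but without it the Fisher information can overstate the attainable precision by a polynomial factor. Our lower bound concerns designs that violate the connectivity condition of Dong et al., and it says nothing about the sharpness of their rate under that condition.

Three questions remain. In the window between $n^{5/3}/(\log n)^{2/3}$ and $n^{5/3}$, our bounds match only up to the constant in the exponent. For $M>2$, we have not located the threshold for the rate $N^{-1/2}$. Finally, we do not know whether Theorem 1 can be achieved in polynomial time.

---

# Supplementary

We repeatedly use the inequality
$$
\sum_j(\kappa^{h_j}-1)\le\kappa^{\sum_jh_j}-1\qquad(h_j\ge0).\tag{S}
$$

## A Parameter estimation

### A.1 Two testing lemmas

Let $Y=(Y_e)_{e\in\mathcal E}$ be the vector of winners and $P_\theta$ its probability mass function.

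**Lemma 1.** Let $\Theta_0,\Theta_1\subseteq\Theta$, let $\nu$ be a route measure, and let $g$ be a $[0,1]$-valued function on routes with $\int g\,d\nu>0$. Suppose that whenever $g(\gamma)>0$,
$$
s_\gamma(\theta_1)-s_\gamma(\theta_0)\ge g(\gamma)\quad\text{for all }\theta_0\in\Theta_0,\ \theta_1\in\Theta_1.
$$
Then some test between $\Theta_0$ and $\Theta_1$, based on $Y$, has all error probabilities at most $40\sqrt{\mathsf W(\nu)}\big/\int g\,d\nu$.

*Proof.* Decreasing weights cannot increase the overlap, so we may assume that $g>0$ on the support of $\nu$. Write $\mathsf W=\mathsf W(\nu)$.

For a route $\gamma$, obtain $y^{\gamma+}$ from $y$ by setting $y_{e_i}=x_i$ for all $i$, and $y^{\gamma-}$ by setting $y_{e_i}=x_{i-1}$. By (1.1),
$$
P_\theta(y^{\gamma+})=e^{s_\gamma(\theta)}P_\theta(y^{\gamma-}).\tag{A.1}
$$
Under $P_\theta$, the law of $Y^{\gamma+}$ has density $L_\gamma=\prod_i\mathbb I\{Y_{e_i}=x_i\}/\mathbb P_\theta\{Y_{e_i}=x_i\}$. Independence gives $\mathbb E_\theta L_\gamma L_{\gamma'}\le\kappa^{|\gamma\cap\gamma'|}$, so $\int L_\gamma\,d\nu$ has variance at most $\mathsf W$. The same holds for the minus sign. By Cauchy–Schwarz, every $[0,1]$-valued function $\varphi$ satisfies
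$$
\Big|\int\big(\mathbb E_\theta\varphi(Y^{\gamma\pm})-\mathbb E_\theta\varphi(Y)\big)\,d\nu\Big|\le\sqrt{\mathsf W}.\tag{A.2}
$$
This also holds with $g\,d\nu$ in place of $d\nu$.

Let $\bar P_i$ be any finite mixture of the laws indexed by $\Theta_i$. Put $F=\bar P_1/(\bar P_0+\bar P_1)$ and $V=F(1-F)$. By (A.1), the ratio $\bar P_1/\bar P_0$ at $y^{\gamma+}$ is at least $e^{g(\gamma)}$ times its value at $y^{\gamma-}$. For $p,g\in[0,1]$,
$$
\frac{e^gp}{1-p+e^gp}-p\ge(1-e^{-g})p(1-p)\ge\frac g2\,p(1-p).
$$
Hence $F(y^{\gamma+})-F(y^{\gamma-})\ge g(\gamma)V(y^{\gamma-})/2$. Integrating and applying (A.2) on both sides gives
$$
2\sqrt{\mathsf W}\ge\frac12\Big(\mathbb E_\theta V\int g\,d\nu-\sqrt{\mathsf W}\Big).
$$
Thus $\mathbb E_\theta V\le5\sqrt{\mathsf W}/\int g\,d\nu$ for every $\theta\in\Theta$. It follows that
$$
\sum_y\min(\bar P_0,\bar P_1)\le2\sum_y(\bar P_0+\bar P_1)V\le\frac{20\sqrt{\mathsf W}}{\int g\,d\nu}.
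$$
On a finite sample space, the smallest sum of the two worst-case errors of a randomized test equals the supremum of the left side over mixtures. This is the minimax theorem for tests (Le Cam, 1986, Chapter 16). Rounding that test at $1/2$ at most doubles its errors. ∎

Put $\sigma=32R^2$.

**Lemma 2.** Let $v_0,v_1\in[-R,R]^d$ satisfy $\rho:=\|v_1-v_0\|_{(\xi)}\ge\sigma$, and let $\Theta_i=\{\theta\in\Theta:\|v-v_i\|_{(\xi)}\le\sigma/(16d)\}$. Some test between $\Theta_0$ and $\Theta_1$ has all error probabilities at most $160\xi$.

*Proof.* Let $\nu$ attain (3.1) at $v_1-v_0$. Reverse routes where necessary so that $z(\gamma):=X(\gamma)^\top(v_1-v_0)\ge0$ on its support. One step of a route contributes at most $4R^2<\rho$ to $z$ in absolute value.

If $j=\lfloor z(\gamma)/\rho\rfloor\ge2$, cut $\gamma$ where its partial sums first reach $\rho,2\rho,\dots,(j-1)\rho$. Give each of the $j$ pieces the weight of $\gamma$. The resulting measure $\nu'$ is supported on routes with $0\le z\le2\rho$, and
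$$
\int z\,d\nu'=\rho,\qquad \mathsf O(\nu')\le1+\int\frac z\rho\,d\nu=2,\qquad \mathsf W(\nu')\le\xi^2.
$$
The last inequality follows from (S). In particular, $\nu'/2$ is feasible in (3.1).

Let $\chi(\gamma)=\sup\{|X(\gamma)^\top w|:\|w\|_{(\xi)}\le1\}$. A vector of seminorm zero is orthogonal to every $X(\gamma)$, since small point masses are feasible. By Auerbach's lemma, the quotient by these vectors has a basis of at most $d$ unit vectors $b_i$ in which every element of the unit ball has coordinates in $[-1,1]$. Therefore $\chi(\gamma)\le\sum_i|X(\gamma)^\top b_i|$ and $\int\chi\,d\nu'\le2d$.

For $\theta_i\in\Theta_i$, we have
$$
s_\gamma(\theta_1)-s_\gamma(\theta_0)\ge G(\gamma):=z(\gamma)-\frac{\sigma}{8d}\chi(\gamma)-4R\,\mathbb I\{\gamma\text{ open}\}.
$$
Moreover, $\int G\,d\nu'\ge\rho-\sigma/4-8R\ge\rho/2$. Apply Lemma 1 to $\nu'$ with $g=\max(G,0)/(2\rho)$ on its support and $g=0$ elsewhere. This choice has $\int g\,d\nu'\ge1/4$. ∎

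### A.2 Proof of Proposition 1

Let $\xi_j=2^{-j}\xi$ for $j\ge0$. Halving a feasible measure shows that $\|w\|_{(\xi_j)}\le2\|w\|_{(\xi_{j+1})}$. Since feasible weights are at most $\xi_j$, these seminorms tend to zero uniformly on bounded sets.

For each $j$, choose a maximal subset of $[-R,R]^d$ whose points are more than $\sigma/(16d)$ apart in $\|\cdot\|_{(\xi_j)}$. Assign to each $v$ in the cube a net point $a_j(v)$ within that distance. Run the test of Lemma 2, with $\xi_j$, for every unordered pair of net points whose distance lies in $[\sigma,5\sigma]$. By comparing volumes, each net point takes part in at most $(1+160d)^d$ tests at level $j$.

Call $v$ *retained* if, for every $j$, the point $a_j(v)$ wins all its tests at level $j$. The true coefficient fails to be retained with probability at most $\sum_j160\xi_j(1+160d)^d=C_d\xi$.

Suppose $\|v-v'\|_{(\xi)}>2\sigma$. At the last level $j$ where $\|v-v'\|_{(\xi_j)}>2\sigma$, this distance is at most $4\sigma$. So $a_j(v)$ and $a_j(v')$ are tested against each other, and $v,v'$ cannot both be retained. Let $\widetilde v$ be any retained point, or $0$ if there is none. ∎

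## B Upper bounds

### B.1 Decomposing a circulation

**Lemma 3.** Let $f$ be a nonzero circulation on a directed multigraph with at most $n$ vertices. Let $c_a\in[0,1]$ for each arc $a$, and let $r\ge1$. There is a finitely supported measure $\mu$ on directed walks, called *blocks*, with the following properties.

- **(a)** The sum of $c_a$ over the steps of any block is at most $r+2$.
- **(b)** The $\mu$-integral of the number of steps along an arc $a$ equals $f_a$.
- **(c)** The total mass of $\mu$ is at most $\big(2\sqrt n\|f\|_2+\sum_af_ac_a\big)/r$.
- **(d)** Let $B=B_0\cup B_1$ be a set of arcs such that $c_a=1$ on $B_0$ and at most two arcs of $B_1$ leave any vertex. If $H$ counts the steps of a block in $B$, then $\int(\kappa^H-1)\,d\mu\le e^{12\kappa r}\sum_{a\in B}f_a$.

*Proof.* Delete arcs with zero flow and put $\Phi=\sum_af_a$. Draw a first arc $a_1$ with probabilities $f_a/\Phi$. Thereafter, leave the current vertex $x$ along $a$ with probability $f_a/f(x)$. Since $f$ is a circulation, the chain $a_1,\dots,a_T$ is stationary.

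Let $p(x)$ be the largest transition probability out of $x$. Charge a step along $a$ from $x$ the cost $p(x)+c_a\le2$. Cut the walk into consecutive blocks, ending each as soon as its cost reaches $r$, or at time $T$. Define $\mu$ as $\Phi/T$ times the expected counting measure of the blocks. Each block has cost at most $r+2$, which gives (a). Stationarity gives (b).

The number of blocks is at most one plus the total cost divided by $r$. Also,
$$
\sum_xf(x)p(x)=\sum_x\max_{a\text{ leaving }x}f_a\le\sqrt n\|f\|_2.
$$
Choosing $T$ so large that $\Phi/T\le\sqrt n\|f\|_2/r$ gives (c).

For (d), let $H_i$ count the steps in $B_1$ that follow step $i$ within its block. A block has at most $r+2$ steps in $B_0$. Considering its first step in $B$, we obtain
$$
\sum_{\text{blocks}}(\kappa^H-1)\le\kappa^{r+3}\sum_{i\le T}\mathbb I\{a_i\in B\}\kappa^{H_i}.
$$
Let $x_j$ be the tail of $a_j$. Given the past, $a_j\in B_1$ with probability at most $2p(x_j)$. Hence the partial products over $j>i$ of
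$$
\kappa^{\mathbb I\{a_j\in B_1\}}e^{-2\kappa p(x_j)}
$$
form a supermartingale. The end of the block containing step $i$ is a bounded stopping time, so $\mathbb E[\kappa^{H_i}\mid a_1,\dots,a_i]\le e^{2\kappa(r+2)}$. Since $\kappa^{r+3}e^{2\kappa(r+2)}\le e^{12\kappa r}$, (d) follows. ∎

Erasing loops in the order in which they appear partitions the steps of a walk into cycles and at most one path. None of these pieces repeats a vertex, apart from the closing vertex of a cycle. We use this decomposition in both proofs below.

### B.2 Proof of Theorem 1

Fix $w$ with $\|w\|_J>0$ and take a maximizer $f$ in (2.1). Orient the edges of $\mathcal H_{\rm br}$ so that $f\ge0$. For an arc $a=(x\to y)$ arising from $e$, write $a\in e$ and $z_a=(X_{e,y}-X_{e,x})^\top w$. Then $f$ is a circulation and $\sum_af_az_a=\|w\|_J$.

**Step I: Leave one arc in most comparisons.** Consider the nonnegative vectors $(\lambda_a)$ such that
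$$
\sum_{a\in e}\lambda_a=|e|-1\ \text{ for all }e,\qquad(\lambda_af_a)_a\text{ is a circulation},\qquad\sum_a\lambda_af_az_a=\|w\|_J.
$$
They form a bounded polytope containing the all-ones vector. The equations have rank at most $|\mathcal E|+n$, so an extreme point has at most $|\mathcal E|+n$ positive coordinates. Each comparison has at least one positive coordinate. Hence at most $n$ comparisons have more than one.

Replace $f_a$ by $\lambda_af_a$ at this extreme point and delete arcs with zero flow. Now $\|f\|_2\le M$. Call an arc *special* if its comparison retains another arc. There are at most $Mn$ special arcs.

**Step II: Construct the routes.** Apply Lemma 3 with $c_a=\mathbb I\{a\text{ special}\}$ and $r=\log n/(60\kappa)$, which is at least $1$ for large $n$. Decompose each block by loop erasure.

The arcs of one comparison form a star, so a piece contains at most two of them. If it contains two, they are consecutive (cyclically, for a cycle), and we merge them into a single step between two distinct leaves. Each piece thus becomes a route. Let $\nu$ be the $\mu$-integral of the counting measure of these routes.

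A block yields at most one open route. By (b) and (c),
$$
\int X(\gamma)^\top w\,d\nu=\|w\|_J,\qquad\mathsf O(\nu)\le\frac{2M\sqrt n+M\sqrt{Mn}}r\le\Lambda:=\frac{3M^2\sqrt n}r.
$$

**Step III: Bound the overlap.** Fix $\gamma$ in the support of $\nu$, and let $B$ be the set of remaining arcs of its comparisons. The nonspecial arcs of $B$ lie on the piece that produced $\gamma$, so at most one of them leaves any vertex. The routes $\gamma'$ of a block satisfy $\sum_{\gamma'}|\gamma\cap\gamma'|\le H$. With $f_e=\sum_{a\in e}f_a$, inequality (S) and (d) give
$$
\int\big(\kappa^{|\gamma\cap\gamma'|}-1\big)\,d\nu(\gamma')\le e^{12\kappa r}\sum_{e\in\gamma}f_e.
$$
By (b), the routes using $e$ have total weight at most $f_e$. Therefore
$$
\mathsf W(\nu)\le e^{12\kappa r}\sum_ef_e^2\le M^3n^{1/5}.
$$

Put $\xi=M^{3/2}n^{1/10}/\Lambda$, which does not depend on $w$. The measure $\nu/\Lambda$ is feasible in (3.1), so $\|w\|_J\le\Lambda\|w\|_{(\xi)}$ for all $w$. Proposition 1 gives $\|\widetilde v-v\|_J\le64R^2\Lambda$, except with probability at most $C_d\xi=O(n^{-2/5}\log n)$. ∎

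### B.3 Proof of Theorem 2

Theorem 1 provides the first term in the minimum defining $\psi_C$. For $C\ge1$ and large $n$, this is the smaller term when $N<n^{3/2}$. It therefore suffices to obtain the second term for $N\ge n^{3/2}$. We do so using closed routes only.

Fix $w$ with $\|w\|_2=1$. By (2.1) and Assumption 2, we can orient $\mathcal H$ and choose a circulation $f$ with $\|f\|_2\le1$ and $\sum_af_az_a\ge\sqrt{\varepsilon N}$. Here $z_a$ is as in Section B.2, and $|z_a|\le2R$. We ignore isolated vertices. Cauchy–Schwarz gives
$$
\sum_x\frac{f(x)^2}{\deg(x)}\le1.\tag{B.1}
$$
Set
$$
\eta=\frac{\varepsilon}{(24R)^2},\qquad\Delta=\frac{\eta N}n,\qquad r=1+\frac{72R\,\omega}{\eta\sqrt\varepsilon}.
$$
For large $n$, we have $\Delta\ge\sqrt{N/n}\ge1$. Apply Lemma 3 with $c_a=1/\Delta$. Each block has at most $3r\Delta$ steps, and $\mu$ has mass at most $3\sqrt n/r$.

**Step I: Close the walks through random hubs.** Make each vertex a *hub* independently with probability $1/\Delta$. Each non-hub $x$ with a neighboring hub chooses one such hub $y$ uniformly. We write $x\rightsquigarrow y$ and call the edge $\{x,y\}$ a *spoke*. A hub and the vertices that chose it form a *cell*, which is spanned by a star of spokes. Every remaining vertex is called *uncovered* and forms its own cell.

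Regard a block as a walk on the cells and erase its loops. A step inside a cell counts as a cycle of length one. In each cycle, join the head of each step to the tail of the next by the unique path of spokes in their common cell. If the cycle is a single step along a spoke, discard it. Otherwise, the result is a simple cycle of $\mathcal H$ with at most $9r\Delta$ vertices. Discard the leftover path of the block as well.

Let $\nu$ be the counting measure of the resulting cycles, integrated over $\mu$ and averaged over the hubs and spokes. Then $\mathsf O(\nu)=0$.

**Step II: Bound the discarded signal.** If $x\rightsquigarrow y$ along $e$, put $\phi(x)=(X_{e,x}-X_{e,y})^\top w$. Put $\phi=0$ at all other vertices. For an arc $a=(x\to y)$, define $z'_a=\phi(x)+z_a-\phi(y)$. Then $|z'_a|\le6R$, and $z'_a=0$ on spokes. Since $f$ is a circulation, $\sum_af_az'_a=\sum_af_az_a$. For each completed cycle, $X(\gamma)^\top w$ equals the sum of $z'_a$ over its original steps.

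A leftover path leaves each cell at most once. So the number of its steps that start at a covered vertex is at most the number of hubs, whose mean is at most $n/\Delta$. A vertex $x$ is uncovered with probability at most $e^{-\deg(x)/\Delta}$. By (B.1), the expected flow out of uncovered vertices is at most
$$
\sum_xf(x)e^{-\deg(x)/\Delta}\le\Big(\sum_x\deg(x)e^{-2\deg(x)/\Delta}\Big)^{1/2}\le\sqrt{n\Delta}.
$$
Using (b) and our choices of $\eta$ and $r$, we obtain
$$
\int X(\gamma)^\top w\,d\nu\ge\sqrt{\varepsilon N}-6R\Big(\frac{3\sqrt n}r\cdot\frac n\Delta+\sqrt{n\Delta}\Big)\ge\frac12\sqrt{\varepsilon N}.\tag{B.2}
$$

**Step III: Bound the overlap.** Fix a cycle $\gamma$ in the support of $\nu$. The expectations below refer to the hubs and spokes that generate a second cycle $\gamma'$. Let $U$ be the number of hubs on $\gamma$. Then
$$
\mathbb E\kappa^{2U}\le(1+\kappa^2/\Delta)^{9r\Delta}\le e^{9\kappa^2r}.
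$$

For an edge $\{x,y\}$, let $V$ count the hubs adjacent to $x$ other than $y$. It is binomial with parameters $\deg(x)-1$ and $1/\Delta$, so $\mathbb E(1+V)^{-1}\le\Delta/\deg(x)$. Given the hubs, the probability that $x\rightsquigarrow y$ is at most $\mathbb I\{y\text{ is a hub}\}/(1+V)$.

An increasing and a decreasing function of independent variables have nonpositive covariance (Harris, 1960). Applying this to $\kappa^{2U}$ and $(1+V)^{-1}$, conditionally on $y$ being a hub, we get
$$
\mathbb P\{x\rightsquigarrow y\}\le\frac1{\deg(x)},\qquad\mathbb E\big[\kappa^{2U}\mathbb I\{x\rightsquigarrow y\}\big]\le\frac{\kappa^2e^{9\kappa^2r}}{\deg(x)}.\tag{B.3}
$$

Suppose a block has $H$ steps along edges of $\gamma$. Let its $j$th completed cycle share $h_j$ original steps and $l_j$ inserted spokes with $\gamma$. Every spoke has a hub as an endpoint, so $l_j\le2U$. By (S),
$$
\sum_j(\kappa^{h_j+l_j}-1)\le\kappa^{2U}\Big(\kappa^H-1+\sum_jl_j\Big).\tag{B.4}
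$$
The spoke of a non-hub $x$ is inserted only next to an original step that starts or ends at $x$. Hence, by (b),
$$
\int\sum_jl_j\,d\mu\le\sum_{(x,y):\,\{x,y\}\in\gamma}2f(x)\,\mathbb I\{x\rightsquigarrow y\}.
$$

For $e=\{x,y\}$, put $\bar f_e=f_e+2f(x)/\deg(x)+2f(y)/\deg(y)$. Integrate (B.4), using (d) with $B_1$ the arcs on $\gamma$, and then use (B.3). Since $\mu$ does not depend on the hubs, this gives
$$
\int\big(\kappa^{|\gamma\cap\gamma'|}-1\big)\,d\nu(\gamma')\le e^{21\kappa^2r}\sum_{e\in\gamma}\bar f_e.
$$
The same count, with the first bound in (B.3), shows that the cycles using $e$ have total weight at most $\bar f_e$. By (B.1), $\sum_e\bar f_e^2\le3(1+4)=15$. Thus $\mathsf W(\nu)\le15e^{21\kappa^2r}$.

The measure $\xi e^{-11\kappa^2r}\nu/4$ is therefore feasible in (3.1). By (B.2) and homogeneity,
$$
\|w\|_{(\xi)}\ge\frac\xi8e^{-11\kappa^2r}\sqrt{\varepsilon N}\,\|w\|_2\qquad\text{for all }w.
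$$
Proposition 1 with $\xi=\beta/C_d$ completes the proof. ∎

## C Lower bounds

### C.1 Hiding an offset in a chain

Fix integers $k,\ell\ge1$. Given $z\in\mathbb R^\ell$, put $z_0=z_{\ell+1}=0$. Let $Y_0,\dots,Y_\ell$ be independent binomial variables with $k$ trials and log-odds
$$
\eta_j=\alpha\,\mathbb I\{j=0\}+z_{j+1}-z_j.\tag{C.1}
$$
These log-odds sum to $\alpha$, so no fixed choice of $z$ can absorb the offset. A random choice nearly can.

**Lemma 4.** There are constants $\alpha_0\in(0,1/4]$ and $b>0$, depending only on $k$, with the following property. For every $\ell\ge1$ there are priors $\pi_\alpha$ on $[-1/4,1/4]^\ell$, $0\le\alpha\le\alpha_0$, such that the marginal laws $\bar P_\alpha$ of $(Y_0,\dots,Y_\ell)$ satisfy
$$
\chi^2(\bar P_\alpha\,\|\,\bar P_0)\le4k^2\alpha^2e^{-b\ell}.
$$

*Proof.* **Step I: Reduce to Laplace transforms.** Put $S_i=y_{i-1}-y_i\in\{-k,\dots,k\}$. Then $\sum_jy_j\eta_j=\alpha y_0+\sum_iz_iS_i$. Given a finite nonzero positive measure $\varrho$ on the cube, take the prior proportional to $\prod_j(1+e^{\eta_j})^k\,\varrho(dz)$. This cancels the denominators of the binomial probabilities. The marginal law is proportional to
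$$
\prod_{j=0}^\ell\binom k{y_j}\;e^{\alpha y_0}\int e^{z^\top S}\,\varrho(dz).\tag{C.2}
$$

The functions $s\mapsto e^{js/(4k)}$, $-k\le j\le k$, form a basis of the functions on $\{-k,\dots,k\}$, by the Vandermonde determinant. Let $B(s)$ be their sum. By continuity of coordinates, there is $\tau=\tau(k)>0$ such that $B\varphi$ has positive coordinates in this basis whenever $\|\varphi-1\|_\infty\le2\tau$. Call such a function $\varphi$ *admissible*.

Suppose $Z(S)$ is a positive linear combination of products $\prod_i\varphi_i(S_i)$ of admissible functions. Then $Z(S)\prod_iB(S_i)$ is the Laplace transform of a positive measure on the cube. By (C.2), some prior has marginal law proportional to $P_*(y)e^{\alpha y_0}Z(S)$, where $P_*$ is the probability law
$$
P_*(y)\propto\prod_{j=0}^\ell\binom k{y_j}\prod_{i=1}^\ell B(S_i).
$$
Only five factors of this product can involve $y_{i-1}$ or $y_i$, and each lies between positive constants depending on $k$. Conditioning on the other coordinates shows that $P_*\{S_i=k\}\ge p$ for some $p=p(k)>0$. Choose $q\in(0,1)$ and $b>0$ with $q(1+\tau)^p=e^b$.

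**Step II: Choose the transform.** Let $G_0=1$ and $G_i=\prod_{j\le i}(1+\tau\,\mathbb I\{S_j=k\})$. Put $E_i=e^{-\alpha(S_1+\dots+S_i)}=e^{-\alpha(y_0-y_i)}$, and define
$$
Z_\alpha=1+\sum_{i=1}^\ell q^i(G_i-G_{i-1})E_i.\tag{C.3}
$$
Summation by parts gives
$$
Z_\alpha=\sum_{i=0}^{\ell-1}q^i(1-q)\,G_iE_i\,\frac{1-qe^{-\alpha S_{i+1}}}{1-q}+q^\ell G_\ell E_\ell.\tag{C.4}
$$
The one-variable factors in (C.4) are
$$
1,\qquad(1+\tau\,\mathbb I\{s=k\})e^{-\alpha s},\qquad\frac{1-qe^{-\alpha s}}{1-q}.
$$
All are admissible for $\alpha\le\alpha_0$, if $\alpha_0\le1/(4k)$ is small enough. Let $\pi_\alpha$ be the corresponding prior.

The $i$th summand of (C.3) vanishes unless $S_i=k$. In that case $y_i=0$, and so $e^{\alpha y_0}E_i=1$. This yields the exact identity
$$
e^{\alpha y_0}Z_\alpha=Z_0+e^{\alpha y_0}-1.\tag{C.5}
$$

**Step III: Compare the mixtures.** We have $\bar P_0\propto P_*Z_0$. By (C.5),
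$$
\frac{\bar P_\alpha}{\bar P_0}=\frac{1+\zeta}{1+\mathbb E_{\bar P_0}\zeta},\qquad\zeta=\frac{e^{\alpha y_0}-1}{Z_0}\ge0.
$$
Since $Z_0\ge1$ by (C.3),
$$
\chi^2(\bar P_\alpha\,\|\,\bar P_0)\le\mathbb E_{\bar P_0}\zeta^2\le\frac{(e^{\alpha k}-1)^2}{\mathbb E_{P_*}Z_0}.
$$
By (C.4) and Jensen's inequality, $\mathbb E_{P_*}Z_0\ge q^\ell\,\mathbb E_{P_*}G_\ell\ge q^\ell(1+\tau)^{p\ell}=e^{b\ell}$. Finally, $e^{\alpha k}-1\le2\alpha k$. ∎

### C.2 Proof of Theorem 3

We construct two priors on $\Theta$, one with $v=0$ and one with $v=\delta$, whose marginal laws have $\chi^2$-divergence at most $e^{1/16}-1<1/9$. Their total variation distance is then at most $1/6$. Under one of the priors, any estimator must therefore err by at least $\delta/2$ with probability at least $5/12$. We use the fact that $1+\chi^2$ is multiplicative over independent components.

Suppose first that $\omega\le1$. Arrange three groups of $s=\lfloor\sqrt N/3\rfloor$ teams cyclically, and let each team host every team of the preceding group. Unit flow from visitors to hosts is a circulation, so $J=3s^2\asymp N$. Take $u=0$ and $\delta=1/(2\sqrt N)$. Each game has $\chi^2$-divergence $\tanh^2(\delta/2)\le1/(16N)$, which proves the theorem in this case.

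Now assume $\omega>1$. All implied constants depend only on $t$.

**Step I: The design.** Take $\alpha_0$ and $b$ from Lemma 4 with $k=t^2$. Put $A_0=\max(1,2/b)$ and $c_1=1/(7t^2)$, and set
$$
\ell=\lceil\min(\omega,A_0\log n)\rceil,\quad L=\Big\lceil\ell\sqrt{N/n}\Big\rceil,\quad g=\Big\lfloor c_1\sqrt{N/L}\Big\rfloor,\quad m=g\Big\lceil\frac{c_1n}{g\ell}\Big\rceil.
$$

The *backbone* has layers $V_0,\dots,V_L$. Each layer consists of $g$ groups of $t$ teams, and we put $s=gt$. Every team of $V_{j+1}$ hosts every team of $V_j$.

Add $m$ *chains*. A chain consists of groups $T_0,\dots,T_{\ell+1}$, where $T_0$ is a group of $V_L$, $T_{\ell+1}$ is a group of $V_0$, and each other group contains $t$ new teams. Every team of $T_{i+1}$ hosts every team of $T_i$. Each group of $V_L$ starts $m/g$ chains, and each group of $V_0$ ends $m/g$ chains.

Since $N/L\ge n/(2\ell)\to\infty$, we have $g\asymp\sqrt{N/L}$. Since $\ell\le2\omega$, we have $L\le4n^2/N$, and hence $g\ell\le gL\le2c_1n$. It follows that $c_1n\le m\ell\le3c_1n$. The numbers of teams and games are
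$$
(L+1)s+m\ell t\le7c_1tn\le n,\qquad Ls^2+m(\ell+1)t^2\le\frac N{49}+\frac{6n}7\le N.
$$
The graph is simple and connected, and its minimum degree is at least $t$.

**Step II: The information.** Orient each game from visitor to host. Send flow $1/s^2$ along each backbone game and $1/(mt^2)$ along each chain game. This is a circulation, with
$$
f^\top K=L+\ell+1,\qquad\|f\|_2^2=\frac L{s^2}+\frac{\ell+1}{mt^2}\lesssim\frac{L^2}N+\frac{\ell^2}n\lesssim\frac{L^2}N.
$$
By (2.1), $J\gtrsim N$.

**Step III: The priors.** For $\alpha\in[0,\alpha_0]$, let $v=\alpha/(L+\ell+1)$. Give the teams of $V_j$ utility $-jv$. Independently for each chain, draw $z\sim\pi_\alpha$ and give the teams of $T_i$ utility $(\ell+1-i)v+z_i$ for $1\le i\le\ell$. All utilities lie in $[-1/2,1/2]$. Centering them leaves the law of the games unchanged and places the parameter in $\Theta$.

Every backbone game is now a fair coin toss. Within a chain, the $k$ games between $T_j$ and $T_{j+1}$ have the log-odds (C.1). Given the number of home wins in each such link, the individual results have a law free of the parameters. So only these counts matter, and they have law $\bar P_\alpha^{\otimes m}$.

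Compare the prior at $0$ with the prior at
$$
\alpha=\min\Big\{\alpha_0,\ \frac{e^{b\ell/2}}{8k\sqrt m}\Big\}.
$$
By Lemma 4, each chain has $\chi^2$-divergence at most $1/(16m)$, so the total is at most $e^{1/16}-1$. The two values of $v$ differ by
$$
\delta=\frac\alpha{L+\ell+1}\gtrsim\frac1{\sqrt N}\min\Big\{\frac{\sqrt n}\ell,\ \frac{e^{b\ell/2}}{\sqrt\ell}\Big\}.
$$
Here $\ell\lesssim\log n$ and $e^{b\ell/2}/\sqrt\ell\gtrsim e^{b\ell/4}\ge\min(e^{b\omega/4},\sqrt n)$. Hence $\delta\gtrsim\psi_{b/4}(n,N)$. ∎

### C.3 Proofs of the corollaries

*Proof of Corollary 1.* The upper bound is Theorem 2 with $\beta=1/4$. For the lower bound, apply Theorem 3 with $t=1$, $n'=\lfloor n/d\rfloor$ and $N'=\min(\lfloor N/d\rfloor,n'^2)$. Take $d$ disjoint copies of that design, with the $i$th copy using only the $i$th covariate. Then $\lambda_{\min}(J)\ge\varepsilon_0N'\gtrsim N$. Use the two priors on the first copy and set all other parameters to zero. Since $n'\asymp n$ and $N'\asymp N$, the bound follows after decreasing $c$.

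If $N\le c'n^{5/3}/(\log n)^{2/3}$ with $c'$ small, then $e^{c\omega}\ge\sqrt n$, so both bounds have order $\sqrt{n/N}/\log n$. Finally, for each $a>0$, the quantity $\sqrt N\psi_a(n,N)$ stays bounded as $n\to\infty$ if and only if $\omega$ does. ∎

*Proof of Corollary 2.* The first claim follows from Theorem 1. For the second, take the construction of Section C.2 with $N=n$ and $t=1$. It has $c/\log n\le\delta\le1/\log n$.

Multiply all covariates by $A'/\log n$, where $A'=\max(1,\sqrt{A/\varepsilon_0})$, and divide $v$ by the same factor. The laws of the games do not change. For large $n$, Assumption 1 still holds and $J\ge An/\log^2n$. The two values of $v$ now differ by at least the constant $c/A'$. ∎
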